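# The Phase Diagram of Variational Bayes Learning in Separated Bernoulli Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes learning of a Bernoulli mixture has phase transitions in the Dirichlet hyperparameter $a$ and the Beta hyperparameter $b$. Kaji, Watanabe and Watanabe gave a formula for its free energy under a consistency condition. We derive the $\log N$ coefficient in closed form, with an $O_p(1)$ remainder and no consistency condition. For $K$ fitted and $K^*$ true components, we assume that any two true components differ in at least $K+K^*-1$ coordinates, and that each has either no random coordinate or at least $K-K^*$ of them. For $b>1/2$ we also require that the true distribution have full support or only deterministic components. The result corrects the earlier formula and contains two further phases. In one, every redundant component holds of order $\sqrt N$ samples. In the other, all redundant components are used to split a single true component by a decision list.

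## 1 Introduction

Bernoulli mixtures are a standard model for binary data, and they are often trained by variational Bayes (VB). When the model has too many components, the hyperparameters decide what becomes of the redundant ones.

Watanabe and Watanabe [2, 3] bounded the VB free energy of mixtures of exponential families, and Nakajima et al. [4] analyzed latent Dirichlet allocation. Wang and Yang [5] proved matching bounds for mixtures, with one transition at $a=(M+1)/2$, where $M$ is the dimension of a component. Pham, Le and Ho [6] obtained limit laws below, at and above this point. Both [5] and [6] assume a compact set of natural parameters. This excludes Bernoulli probabilities approaching $0$ or $1$, which is where $b$ acts.

The closest work is that of Kaji, Watanabe and Watanabe [1], who treat both hyperparameters. They assume consistency of the estimate, and classify components as empty, deterministic or nondeterministic.

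This classification omits components that are deterministic in some coordinates only, and counts of order between $1$ and $N$. We minimize over all these configurations, under the assumptions on the true distribution stated in Section 4. Both omitted types turn out to be optimal on open sets of hyperparameters. The main step is a sharp inequality: if a product distribution with full support is a mixture of $L$ product distributions with positive weights, then at most $L(L+1)/2-1$ of their Bernoulli parameters equal $0$ or $1$. Only decision lists attain this bound.

## 2 Bernoulli mixture

For $x\in\{0,1\}^M$ and $\theta=(\pi,\mu_1,\dots,\mu_K)$, let
$$B(x|\mu_k)=\prod_{m=1}^M\mu_{km}^{x_m}(1-\mu_{km})^{1-x_m},\qquad p_\theta(x)=\sum_{k=1}^K\pi_kB(x|\mu_k).$$
Under the prior $\varphi(\theta)$, we have $\pi\sim\mathrm{Dir}(a,\dots,a)$ and $\mu_{km}\sim\mathrm{Beta}(b,b)$, all independent, with $a,b>0$.

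The samples $X=(x_1,\dots,x_N)$ are independent with distribution $p^*$. Their empirical distribution is $\hat p$, and $S(X)=-N^{-1}\sum_n\log p^*(x_n)$. We fix $K,M,a,b,p^*$ and let $N\to\infty$. The norm $\|\cdot\|$ is the $\ell^1$ norm.

An entry $\mu_{km}$ is *frozen* if it equals $0$ or $1$. A component is *deterministic* if all its entries are frozen, and *nondeterministic* if none is.

A *decision list* with $L$ cells is given by distinct coordinates $m_1,\dots,m_{L-1}$ and bits $\epsilon_1,\dots,\epsilon_{L-1}$. Its cells partition the cube:
$$C_i=\{x: x_{m_l}=\epsilon_l\ (l<i),\ x_{m_i}\ne\epsilon_i\}\quad(i<L),\qquad C_L=\{x:x_{m_l}=\epsilon_l\ (l<L)\}.$$
To *split* a component by a list on its unfrozen coordinates is to replace it by its $L$ conditional distributions on the cells, with the corresponding weights. This preserves the mixture. The number of frozen entries created in the coordinates of the list is
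$$T(L)=1+2+\dots+(L-1)+(L-1)=\tfrac12(L-1)(L+2).$$

## 3 Variational Bayes algorithm

Let $Z$ be the hidden labels. The VB free energy is
$$\bar F(X)=\min_{q_1,q_2}\sum_Z\int q_1(Z)q_2(\theta)\log\frac{q_1(Z)q_2(\theta)}{p(X,Z,\theta)}\,d\theta .$$
For fixed $q_2$, the optimal $q_1$ is a product over the samples (the e-step). Write $r=(r_{nk})$ for its marginals, and put
$$N_k=\sum_nr_{nk},\qquad \nu_{km}=\sum_nr_{nk}x_{nm},\qquad s_{km}=\min(\nu_{km},N_k-\nu_{km}).$$
For fixed $r$, the optimal $q_2$ is the product of $\mathrm{Dir}(a+N_1,\dots,a+N_K)$ and the distributions $\mathrm{Beta}(b+\nu_{km},b+N_k-\nu_{km})$ (the m-step). Hence $\bar F(X)=\min_rF(r)$, where
$$F(r)=\sum_{n,k}r_{nk}\log r_{nk}-\log\int\prod_{n,k}\{\pi_kB(x_n|\mu_k)\}^{r_{nk}}\varphi(\theta)\,d\theta. \tag{1}$$
Let $\theta(r)$ be the parameter with $\pi_k=N_k/N$ and $\mu_{km}=\nu_{km}/N_k$, taking $\mu_{km}=1/2$ if $N_k=0$.

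## 4 Main Results

Let $p^*=\sum_{j=1}^{K^*}\pi_j^*B(\cdot|\mu_j^*)$ with all $\pi^*_j>0$, and let $R=K-K^*\ge0$. Let $d_j$ be the number of frozen entries of $\mu_j^*$, and put $D^*=\sum_jd_j$ and $d=\min_jd_j$.

**Assumption (A).** For every $j$, either $d_j=M$ or $d_j\le M-R$.

**Separation Condition (S).** Any two of $\mu_1^*,\dots,\mu^*_{K^*}$ differ in at least $K+K^*-1$ coordinates.

We consider two cases.

- **Case I:** $b\le1/2$, or all true components are deterministic.
- **Case II:** $b>1/2$ and $p^*(x)>0$ for every $x$.

In [1], every $d_j$ is $0$ or $M$. For such distributions the two cases cover all $a,b>0$. Moreover (A) then holds whenever $R\le M$, which follows from (S) if $K^*\ge2$.

Put
$$u=\frac{M+1}2-a,\qquad \beta=\frac12-b,\qquad v=u-M\beta=\frac12-a+Mb.$$
Let $h_j=M$ if $d_j=M$, let $h_j=d_j+(R+3)/2$ otherwise, and let $h=\max_jh_j$.

**Theorem 1.** *Assume (A) and (S). In Cases I and II,*
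$$\bar F(X)-NS(X)=\lambda\log N+O_p(1),\qquad \lambda=Ka-\tfrac12+\kappa+Rc_*,$$
*where $c_*=\min\{0,c_1,c_2\}$ and the constants are as follows.*

| | $\kappa$ | $c_1$ | $c_2$ |
|---|---|---|---|
| Case I | $K^*u-\beta D^*$ | $v/2$ | $u-\beta h$ |
| Case II | $K^*u-\beta D^*/2$ | $u/2$ | $u-\beta d/2$ |

The proof is in the Appendix. The next theorem describes the solution belonging to each term of the minimum. We write $Y\asymp_pY'$ if $\log(Y/Y')=O_p(1)$.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $r$ be a global minimizer of $F$, labeled so that $N_1\ge\dots\ge N_K$. Then $\|p_{\theta(r)}-p^*\|=O_p(N^{-1/2})$ and $N_{K^*}\asymp_pN$. Suppose further that $R\ge1$ and that exactly one of $0,c_1,c_2$ attains the minimum.*

1. *If $c_*=0$, then $N_k=O_p(1)$ for $k>K^*$.*
2. *If $c_*=c_1$, then $N_k\asymp_p\sqrt N$ for $k>K^*$. For these $k$ and all $m$, $s_{km}=O_p(1)$ in Case I and $s_{km}\asymp_p\sqrt N$ in Case II.*
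3. *If $c_*=c_2$, then $N_k\asymp_pN$ for all $k$. If also $b<1/2$, then $\theta(r)$ approaches in probability the set of parameters obtained from the true one, up to relabeling, in one of two ways:*
   - *one component with $d_j<M$ and $h_j=h$ is split by a decision list with $R+1$ cells;*
   - *$h=M$, and the weights of deterministic components are shared among identical copies.*

By compactness, the first assertion implies that $\theta(r)$ approaches the set of true parameters. Thus consistency is a conclusion here.

(Proof) We use the notation and inequality (8) of the Appendix. At a minimizer, the left side of (8) is $O_p(1)$ by Theorem 1. So the nonnegative quantities $\delta$, $\Delta$ and $(\phi_k-c_*)\log N$ are $O_p(1)$. Restrict to events of probability at least $1-\varepsilon$ on which they are bounded. For large $N$, regular levels then exist, $t_0=O(\sqrt N)$, and $N_{K^*}\ge Ne^{-\omega}$ with $\omega$ bounded. This gives the first assertions.

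1. For a heavy component, $\phi_k$ is at least a positive constant. So every $k>K^*$ is light, and $\phi_k\log N=O(1)$ gives $N_k=O(1)$.

2. For a light component, $\phi_k-c_*=2|c_1|(1/2-\xi_k)_+$ and $N_k\le t_0$, so $N_k$ has order $\sqrt N$. In Case I a heavy component has $\phi_k\ge\min(0,c_2)>c_*$ and cannot occur. In Case II it has $\phi_k-c_*=(c_2-c_1)(2\xi_k-1)$, so again $N_k$ has order $\sqrt N$. In Case I we must have $\beta>0$, since otherwise $c_2=2c_1$ and $c_1$ is not the only minimizer. The claims on $s_{km}$ now follow from $\Delta=O(1)$, by (6) and (7).

3. A light component has $\phi_k\ge\min(0,c_1)>c_*$ and cannot occur. For a heavy one, $\phi_k-c_*$ is a positive constant times $1-\xi_k$. So all $N_k$ have order $N$.

   Let $\beta>0$. At regular levels $t\le N^{3/4}$ we have $\ell(t)=R$, and the integrand in (6) is a nonnegative integer. The measure of these levels tends to infinity, so $D(t)=D^*+hR$ at one of them. Hence every limit point of $\theta(r)$ represents $p^*$ with $K$ positive weights and at least $D^*+hR$ frozen entries.

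   Apply Lemma 3 with $\eta=0$ to this limit point. The upper bounds in (5) hold for its number of frozen entries, and must be equalities. So $h_j=h$ whenever $L_j\ge2$. If such a $j$ has $d_j<M$, then $L_j=R+1$, and the equality case of Lemma 2 gives the decision list. Otherwise only deterministic components are repeated. (Q.E.D.)

For example, suppose that all true components are nondeterministic, $R\ge1$ and $M>(R+3)/2$. Put
$$a_1=\tfrac12+Mb,\qquad a_2=a_1+(\tfrac12-b)(2M-R-3).$$
Under (A) and (S), the phase diagram is as follows.

| Region | $c_*$ | Redundant components |
|---|---|---|
| $b<1/2,\ a<a_1$ | $0$ | bounded counts |
| $b<1/2,\ a_1<a<a_2$ | $v/2$ | counts of order $\sqrt N$, deterministic in the limit |
| $b<1/2,\ a>a_2$ | $u-\beta(R+3)/2$ | cells of one decision list |
| $b\ge1/2,\ a<(M+1)/2$ | $0$ | bounded counts |
| $b\ge1/2,\ a>(M+1)/2$ | $u$ | counts of order $N$ |

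## 5 Examples

**Comparison with [1].** Let the truth have $K_1^*$ nondeterministic and $\Delta K^*$ deterministic components. Theorems 1 and 2 of [1] together give the coefficient
$$Ka-\tfrac12+K_1^*u+\Delta K^*v+R\min\{0,u,v\}.$$
Under (A) and (S), Theorem 1 shows that this can err in either direction.

- It is too small if $b<1/2$, $\Delta K^*=0$, $R\ge1$, $M>(R+3)/2$ and $a>a_1$. Deterministic redundant components cannot then have counts of order $N$.
- It is too large by $\Delta K^*M(b-\frac12)/2$ if $b>1/2$ and $K_1^*,\Delta K^*\ge1$. It pays to move each frozen entry a distance $N^{-1/2}$ into the interior.

**A small model.** Take $M=4$, $K^*=2$ and $K=3$, the sizes used in the experiment of [1]. Let the true components be nondeterministic and differ in every coordinate. For $b<1/2$, the transitions are at $a=1/2+4b$ and $a=5/2$.

**The need for separation.** Let $K=K^*=2$ and $b<1/2$, with nondeterministic true components that differ in exactly two coordinates. Conditioning on one of these coordinates gives another two-component representation, with two frozen entries. By (4) below, the free energy is then smaller than the formula of Theorem 1 by at least $2\beta\log N-O_p(1)$. So $K+K^*-1$ in (S) cannot in general be replaced by $K+K^*-2$.

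## 6 Conclusion

Under (A) and (S), in Cases I and II, we obtained the VB free energy up to $O_p(1)$ and the orders of the component counts in each open phase. The results concern global minimizers. They do not cover true distributions violating (A) or (S), or the situation where $b>1/2$, the support is not full, and some true component is not deterministic.

## Appendix: Proof of Theorem 1

### A.1 Reduction to a penalized likelihood

We begin with Stirling's formula, as in [1–4]. For fixed $c>0$, uniformly in $t\ge0$,
$$\log\Gamma(t+c)=t\log t-t+(c-\tfrac12)\log(1+t)+O(1).$$
Evaluate (1) by Gamma functions, and use $N_k/2\le N_k-s_{km}\le N_k$. Uniformly in $r$ and $X$,
$$F(r)=Q(r,\theta(r))+(Ka-\tfrac12)\log N+G(\theta(r))+O(1), \tag{2}$$
where
$$Q(r,\theta)=\sum_{n,k}r_{nk}\log\frac{r_{nk}}{\pi_kB(x_n|\mu_k)},$$
$$G(\theta)=v\sum_k\log(1+N\pi_k)+\beta\sum_{k,m}\log\bigl(1+N\pi_k\min(\mu_{km},1-\mu_{km})\bigr).$$
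For fixed $r$, $Q$ is minimized at $\theta(r)$. For fixed $\theta$, its minimum is $-\sum_n\log p_\theta(x_n)$, attained at $r_{nk}=\pi_kB(x_n|\mu_k)/p_\theta(x_n)$.

For $\theta=\theta(r)$, put
$$\delta=\sqrt N\|p_\theta-p^*\|,\qquad \tau=N\sum_{x:\,p^*(x)=0}p_\theta(x).$$
Pinsker's inequality gives $N\,\mathrm{KL}(\hat p\|p_\theta)\ge\delta^2/4-N\|\hat p-p^*\|^2/2$. Jensen's inequality gives $N\,\mathrm{KL}(\hat p\|p_\theta)\ge-N\log(1-\tau/N)\ge\tau$. Both $N\|\hat p-p^*\|^2$ and $N\,\mathrm{KL}(\hat p\|p^*)$ are $O_p(1)$. Averaging the two bounds, we get, uniformly in $r$,
$$F(r)-NS(X)\ge(Ka-\tfrac12)\log N+G(\theta(r))+\delta^2/8+\tau/2-O_p(1). \tag{3}$$

### A.2 Upper bound

Let $\theta=\theta_N$ be nonrandom. Suppose that $p_\theta$ has the same support as $p^*$ and that $\|p_\theta-p^*\|=O(N^{-1/2})$. Take $r$ minimizing $Q(\cdot,\theta)$. Bounding KL by $\chi^2$ gives
$$Q(r,\theta(r))-NS(X)\le N\,\mathrm{KL}(\hat p\|p_\theta)=O_p(1).$$
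With probability tending to one, $\hat p/p_\theta\in[1/2,2]$ on the support. Then $N_k$, $\nu_{km}$ and $N_k-\nu_{km}$ are within a factor $2$ of $N\pi_k$, $N\pi_k\mu_{km}$ and $N\pi_k(1-\mu_{km})$. So $G(\theta(r))=G(\theta)+O(1)$, and
$$\bar F(X)-NS(X)\le(Ka-\tfrac12)\log N+G(\theta)+O_p(1). \tag{4}$$

In Case I, start from the true parameter with $R$ zero weights. In Case II, also move each frozen entry a distance $N^{-1/2}$ into $(0,1)$. In both cases $G=\kappa\log N+O(1)$. There are two modifications.

- Give each redundant component weight $N^{-1/2}$, and rescale the other weights. In Case I let it be a point mass in the support of $p^*$, and in Case II let it be uniform. This adds $Rc_1\log N+O(1)$ to $G$.
- In Case I choose $j$ with $h_j=h$. If $d_j=M$, replace component $j$ by $R+1$ equal copies. Otherwise split it by a decision list with $R+1$ cells, which (A) permits. In Case II replace a component with $d_j=d$ by $R+1$ equal copies. Since $T(R+1)=R(R+3)/2$, this adds $Rc_2\log N+O(1)$.

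The best of the three choices gives the upper bound in Theorem 1.

### A.3 Approximate representations of the true distribution

Weights may tend to zero at different rates, so ordinary limits lose the information we need. We therefore work with sequences.

Fix a nonprincipal ultrafilter on $\mathbb N$. Let $\mathcal O$ be the ordered ring of bounded real sequences, identified when they agree on a set in the ultrafilter. The sequences with ultrafilter limit zero form its unique maximal ideal $\mathfrak m$, and $\mathcal O/\mathfrak m=\mathbb R$. Of any two elements, one divides the other. Hence, by Gaussian elimination, every finitely generated submodule of $\mathcal O^n$, or of a quotient of $\mathcal O^n$, can be generated by $n$ elements.

Fix $\eta\in\mathfrak m$ with $\eta\ge0$. Polynomials in $Y_1,\dots,Y_M$ have coefficients in $\mathcal O$. A polynomial is *multi-affine* if it has degree at most one in each variable.

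The first lemma is an approximate form, for binary coordinates, of the splitting principle of Lovitz and Petrov [7]. Growing a space of polynomials one coordinate at a time is also the approach of [9].

**Lemma 1.** *Let $y_1,\dots,y_n\in\mathcal O^M$, and let $\sigma_1,\dots,\sigma_n\in\mathcal O$ not all lie in $\eta\mathcal O$. Suppose that $\sum_i\sigma_iP(y_i)\in\eta\mathcal O$ for all multi-affine $P$. Then there is a set $E$ of at most $n-2$ coordinates with the following property. Call $i,i'$ equivalent if $y_{im}-y_{i'm}\in\mathfrak m$ for all $m\notin E$. Then $\sum_{i\in J}\sigma_iP(y_i)\in\eta\mathcal O$ for every equivalence class $J$ and every multi-affine $P$.*

(Proof) Let $\Lambda=\mathcal O/\eta\mathcal O$ and $P\sigma=(P(y_i)\sigma_i)_i\in\Lambda^n$. For a set $E$ of coordinates, define two modules.

- $W_E$ consists of all $P\sigma$ where $P$ has degree at most one in each $Y_m$ with $m\in E$, and any degree in the other variables.
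- $U_E\subset W_E$ consists of those $P\sigma$ for which, in addition, $P$ involves only variables in $E$.

The module $W_E$ is finitely generated, since the monic polynomial $\prod_i(Y_m-y_{im})$ acts as zero. Let $\rho(E)$ be the real dimension of the image of $U_E$ in $W_E/\mathfrak mW_E$.

By hypothesis, $U_E$ lies in the module of vectors with sum zero, which is isomorphic to $\Lambda^{n-1}$. So $\rho(E)\le n-1$. Also $\rho(\emptyset)=1$. Otherwise $\sigma\in\mathfrak mW_\emptyset$, so $W_\emptyset=\mathfrak mW_\emptyset$, and Nakayama's lemma gives $\sigma=0$ in $\Lambda^n$.

Choose $E$ maximal subject to $\rho(E)\ge|E|+1$. Then $|E|\le n-2$. Let $m\notin E$ and $E'=E\cup\{m\}$. Since $W_{E'}\subset W_E$, the image of $U_{E'}=U_E+Y_mU_E$ in $W_E/\mathfrak mW_E$ has dimension at most
$$\rho(E')\le|E|+1\le\rho(E).$$
It therefore equals the image of $U_E$. Thus that image is stable under every $Y_m$ with $m\notin E$, and $W_E=U_E+\mathfrak mW_E$. By Nakayama's lemma $W_E=U_E$, so every vector in $W_E$ has sum zero.

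For $i\in J$ and $i'\notin J$, choose $m=m(i,i')\notin E$ such that $y_{im}-y_{i'm}$ is a unit. Put
$$P_J=1-\prod_{i\in J}\Bigl(1-\prod_{i'\notin J}\frac{Y_m-y_{i'm}}{y_{im}-y_{i'm}}\Bigr).$$
This polynomial is $1$ at the points of $J$ and $0$ at the others. For multi-affine $P$ we have $P_JP\sigma\in W_E$, which proves the lemma. (Q.E.D.)

We next count frozen entries. Part (i) below is analogous to Tarsi's lemma on covers by subcubes [10]. Eliminating a component by an affine function of one coordinate is a device used in [8].

**Lemma 2.** *Let $I$ be a finite set and let $\mu^*\in(0,1)^I$ be real. Consider $L\ge1$ rows $\mu_k\in\mathcal O^I$ with entries between $0$ and $1$, and positive weights $w_k\in\mathcal O\setminus\eta\mathcal O$. Suppose that*
$$\sum_kw_k\prod_{m\in H}(\mu_{km}-\mu_m^*)\in\eta\mathcal O\qquad\text{for all nonempty }H\subset I.$$

*(i) At most $L-1$ columns contain a frozen entry.*

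*(ii) There are at most $T(L)$ frozen entries.*

*(iii) If the data are real, $\eta=0$, and equality holds in (ii), then the rows form a split of $B(\cdot|\mu^*)$ by a decision list.*

(Proof) (i) Use the inner product with weights $w_k$. Consider the all-ones vector and the vectors $(\mu_{km}-\mu^*_m)_k$ for the columns in question. Their mutual inner products lie in $\eta\mathcal O$. Their squared norms are at least a positive real multiple of $\min_kw_k$, and $\eta/\min_kw_k\in\mathfrak m$. So their normalized Gram matrix is the identity modulo $\mathfrak m$. They are therefore linearly independent, and there are at most $L$ of them.

(ii) We use induction on $L$. The case $L=1$ follows from (i). Take a column $m$ with a frozen entry, and let $\mu_-$ and $\mu_+$ be its least and greatest entries. Its weighted mean is $\mu^*_m$ modulo $\mathfrak m$, so $\mu_+-\mu_-$ is a unit. Put
$$w_k^-=w_k(\mu_{km}-\mu_-),\qquad w_k^+=w_k(\mu_+-\mu_{km}),\qquad A^\pm=\{k:w_k^\pm\in\eta\mathcal O\}.$$
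Both sets $A^\pm$ are nonempty, and together they contain every row frozen in column $m$. They are disjoint because $w_k^-+w_k^+\notin\eta\mathcal O$.

For each sign, the rows outside $A^\pm$, with weights $w^\pm_k$, satisfy the hypothesis on $I\setminus\{m\}$. Indeed, up to $\eta\mathcal O$, the new sum for $H$ is an $\mathcal O$-linear combination of the old sums for $H$ and $H\cup\{m\}$.

After flipping coordinate $m$ if necessary, we have $e=|A^-|\le f=|A^+|$. We count the frozen entries in three parts.

- Column $m$ has at most $e+f$.
- In the other columns, the rows outside $A^-$ have at most $T(L-e)$, by induction.
- In the other columns, each row in $A^-$ has at most $L-f-1$, by (i) applied to the weights $w^+$.

The total is at most
$$e+f+T(L-e)+e(L-f-1)=T(L)-(e-1)(f-e/2)\le T(L).$$

(iii) The hypothesis now says that $\sum_kw_kB(\cdot|\mu_k)$ is proportional to $B(\cdot|\mu^*)$. It suffices to show that the supports of the rows are the cells of a list. We again use induction, the case $L=1$ being trivial.

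Equality in (ii) forces $e=1$ and equality in all three parts of the count. Write $A^-=\{k\}$. Column $m$ is $0$ in row $k$, is $1$ on $A^+$, and is unfrozen elsewhere. On $I\setminus\{m\}$, the supports of the rows other than $k$ form a list $C_1,\dots,C_{L-1}$, and the support $V$ of row $k$ fixes exactly $L-f-1$ coordinates.

The subcube $V$ contains the $f$ cells belonging to $A^+$, because only row $k$ can give them mass on the slice $x_m=0$.

If $f=1$, that cell fixes at least $L-2$ coordinates. So it equals $V$ and is a deepest cell, which we may label $C_{L-1}$. Appending coordinate $m$ gives the required list.

If $f\ge2$, let $C_i$ be the first of these cells, so that $i\le L-f$. A subcube containing $C_i$ and a later cell can fix only $m_1,\dots,m_{i-1}$. Hence $L-f-1\le i-1$, and $i=L-f$. The $f$ cells are therefore the last ones, and $V$ is their union. Inserting coordinate $m$ at position $i$ gives the required list. (Q.E.D.)

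We now return to real numbers.

**Lemma 3.** *Assume (S), and let $C_0=1+K+2KM$. There is a constant $C>1$ with the following property. Let $0\le\eta\le1/C$, $L\le K$, $w_k\in(C\eta,1]$ and $\mu_k\in[0,1]^M$, and suppose that*
$$\Bigl\|\sum_{k=1}^Lw_kB(\cdot|\mu_k)-p^*\Bigr\|\le C_0\eta .$$
*Then $\{1,\dots,L\}$ has a partition into nonempty sets $J_1,\dots,J_{K^*}$ such that:*

*(a) $w_k|\mu_{km}-\mu^*_{jm}|\le C\eta$ whenever $k\in J_j$ and $\mu^*_{jm}$ is frozen;*

*(b) the rows in $J_j$ have at most $T(|J_j|)$ frozen entries in the columns where $\mu_j^*$ is unfrozen.*

*If $\eta=0$, we may also require $\sum_{k\in J_j}w_kB(\cdot|\mu_k)=\pi_j^*B(\cdot|\mu_j^*)$ for each $j$.*

(Proof) Suppose that there is a counterexample for each $C=2,3,\dots$. Along the ultrafilter $L$ is constant, and we obtain data over $\mathcal O$ with $\eta\in\mathfrak m$ and $w_k\notin\eta\mathcal O$.

Every multi-affine $P$ satisfies $P(\mu)=\sum_xP(x)B(x|\mu)$. So Lemma 1 applies to the $L+K^*$ points $\mu_k,\mu_j^*$, with coefficients $w_k,-\pi_j^*$. Since $|E|\le K+K^*-2$, Condition (S) shows that no class contains two true components. Taking $P=1$ shows that every class contains a true component and at least one fitted component. This defines the sets $J_j$, and
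$$\sum_{k\in J_j}w_kP(\mu_k)-\pi_j^*P(\mu_j^*)\in\eta\mathcal O$$
for all multi-affine $P$.

If $\mu^*_{jm}$ is frozen, take $P=Y_m-\mu^*_{jm}$. All terms have the same sign, so each lies in $\eta\mathcal O$. This is (a) with some fixed real constant. Taking products of $Y_m-\mu^*_{jm}$ over unfrozen columns verifies the hypothesis of Lemma 2, which gives (b).

Thus (a) and (b) hold with a fixed constant for infinitely many of the counterexamples, a contradiction. For the last assertion, apply the same argument to constant sequences with $\eta=0$. (Q.E.D.)

### A.4 Lower bound

Fix any $r$, labeled so that $N_1\ge\dots\ge N_K$. For a *level* $t\in[1,N]$, let
$$L(t)=\#\{k:N_k>t\},\qquad D(t)=\#\{(k,m):s_{km}\le t<N_k\},$$
$$g(t)=uL(t)-\beta D(t)=\sum_kg_k(t),\qquad g_k(t)=v1_{\{N_k>t\}}+\beta\,\#\{m:s_{km}>t\}.$$
Write $\log_+y=\log\max(1,y)$. Since $\log(1+y)=\log_+y+O(1)$,
$$G(\theta(r))=\int_1^Ng(t)\,\frac{dt}t+O(1).$$

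Call $t$ *regular* if $\sqrt N(1+\delta)\le t\le N/C$ and no $N_k$ or $s_{km}$ lies in $(t,Ct]$. The irregular levels in $[\sqrt N,N]$ have $dt/t$-measure at most
$$\omega=\log(1+\delta)+(1+K+KM)\log C.$$
If there is no regular level, then $\log N\le2\omega$. In that case $G(\theta(r))\ge(\kappa+Rc_*)\log N-O(\omega)$, because $g$ is bounded. Assume for now that regular levels exist.

At a regular level $t$, delete from $\theta(r)$ the components with $N_k\le t$. Round each remaining $\mu_{km}$ with $s_{km}\le t$ to the nearer of $0$ and $1$. This changes the mixture by at most $(K+2KM)t/N$ and leaves exactly $D(t)$ frozen entries. Lemma 3 applies with $\eta=t/N$, so $\ell(t)=L(t)-K^*\ge0$.

Every entry covered by (a) has been rounded, since otherwise $t<s_{km}\le Ct$. Put $L_j=|J_j|$. We have $L_j\le R+1$, so $T(L_j)\le(L_j-1)(R+3)/2$. Hence
$$D^*+d\,\ell(t)\le D(t)\le\sum_j\bigl(L_jd_j+T(L_j)1_{\{d_j<M\}}\bigr)\le D^*+h\,\ell(t). \tag{5}$$

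The regular levels are closed under decreasing limits, so there is a least one, $t_0$. The bound on the irregular levels gives $t_0\le\sqrt Ne^\omega$. Every regular level is below $N_{K^*}$, so it also gives $N_{K^*}\ge Ne^{-\omega}$.

Call $k>K^*$ *light* if $N_k\le t_0$, and *heavy* otherwise. Let $\xi_k=\log_+N_k/\log N$, and put
$$\phi_k=\begin{cases}2c_1\min(\xi_k,1/2)&k\text{ light},\\ c_2\xi_k&k\text{ heavy, Case I},\\ c_1+(c_2-c_1)(2\xi_k-1)&k\text{ heavy, Case II}.\end{cases}$$
Heavy components have $\xi_k>1/2$. So each $\phi_k$ is a convex combination of $0,c_1,c_2$, and $\phi_k\ge c_*$. We claim that
$$G(\theta(r))\ge\Bigl(\kappa+\sum_{k>K^*}\phi_k\Bigr)\log N+\Delta-O\bigl(\omega+\log(1+\tau)\bigr),$$
where $\Delta\ge0$ is specified in each case below.

*Case I with $\beta\ge0$.* At regular levels,
$$g(t)=\kappa+c_2\ell(t)+\beta\bigl(D^*+h\ell(t)-D(t)\bigr),$$
and the last term is nonnegative by (5). If $t<\sqrt N$ and $N_k>t_0$, then $g_k(t)\ge g_k(t_0)$. Therefore, for $t<\sqrt N$,
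$$g(t)\ge\kappa+c_2\ell(t_0)+\sum_{k\text{ light}}g_k(t).$$
Here $\ell(t_0)$ is the number of heavy components. Integration proves the claim with
$$\Delta=\beta\sum_{k\text{ light}}\sum_m\min(\log_+s_{km},\tfrac12\log N)+\beta\int_{\rm regular}\bigl(D^*+h\ell(t)-D(t)\bigr)\frac{dt}t. \tag{6}$$

*Case II.* At regular levels, (5) gives $g(t)\ge K^*u-\beta D^*+(u-\beta d)\ell(t)$. For $t<\sqrt N$, use $g(t)=uL(t)+|\beta|D(t)$. Since $u=2c_1$ and $u-\beta d=2(c_2-c_1)$, integration proves the claim with
$$\Delta=|\beta|\int_1^{\sqrt N}D(t)\,\frac{dt}t. \tag{7}$$

*Case I with $\beta<0$.* All true components are deterministic, so $\kappa=K^*v$ and $c_2=2c_1=v$. By (S), every edge of the cube has an endpoint outside the support of $p^*$. Summing the smaller endpoint mass of component $k$ over the edges in direction $m$ gives $s_{km}\le\tau$. Hence
$$G(\theta(r))=v\sum_k\log_+N_k+O\bigl(1+\log(1+\tau)\bigr).$$
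The bounds on $t_0$ and $N_{K^*}$ prove the claim with $\Delta=0$.

Insert the claim into (3). The terms $\delta^2/8$ and $\tau/2$ absorb the logarithmic errors. Uniformly in $r$,
$$F(r)-NS(X)-\lambda\log N\ge\frac{\delta^2}{16}+\sum_{k>K^*}(\phi_k-c_*)\log N+\Delta-O_p(1). \tag{8}$$
If there is no regular level, the same bound holds with the sum and $\Delta$ omitted. All terms on the right except the last are nonnegative. Together with A.2, this proves Theorem 1. (Q.E.D.)
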